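# A Short Proof of the Backward Stability of Xu's Hyperbolic QR Method for the Indefinite Least Squares Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Xu's theorem that the normalized hyperbolic QR method for the indefinite least squares problem is backward stable. In the standard model of floating point arithmetic, if the method runs to completion, its output satisfies the normal equation of a nearby problem. The output is the unique minimizer of that problem if the definiteness assumption holds with a margin of the order of the unit roundoff, as it does in a first order analysis. We first bound one residual. We then remove it, either by changing the right-hand side or by an explicit row transformation. Only textbook rounding error bounds are quoted.

**Keywords.** Indefinite least squares, hyperbolic QR factorization, residual, rank-one transformation, backward stability

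**AMS subject classification.** 65F05, 65F20, 65G50

## 1 Introduction

Let
$$A=\begin{bmatrix}A_1\\A_2\end{bmatrix}\in\mathbb R^{(p+q)\times n},\qquad b=\begin{bmatrix}b_1\\b_2\end{bmatrix}\in\mathbb R^{p+q},\qquad \Sigma=\begin{bmatrix}I_p&0\\0&-I_q\end{bmatrix}$$
be partitioned conformally. The indefinite least squares (ILS) problem is
$$\min_x\,(b-Ax)^T\Sigma(b-Ax).\tag{1}$$
Its standing assumption is
$$A^T\Sigma A>0,\tag{2}$$
which forces $p\ge n$. Under (2) the unique minimizer is the solution of the normal equation $A^T\Sigma(b-Ax)=0$, that is,
$$A_1^T(b_1-A_1x)=A_2^T(b_2-A_2x).\tag{3}$$

Chandrasekaran, Gu and Sayed [3] gave a backward stable method for (1) built on a QR and a Cholesky factorization. Bojanczyk, Higham and Patel [2] studied a cheaper method built on the following factorization.

**Definition 1** *A* hyperbolic QR factorization *of $M$ with respect to a signature matrix $J$ is a representation $M=H\begin{bmatrix}R\\0\end{bmatrix}$ with $H^TJH=J$ and $R$ upper triangular.*

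Xu [9] proposed to normalize $A$ before computing this factorization, and proved by a first order analysis that the resulting method is backward stable.

**Algorithm 1** (Xu [9]).

*Step 1.* Use Householder transformations and a row permutation to obtain $U^TA_1V=\begin{bmatrix}0\\D\end{bmatrix}$, with $U,V$ orthogonal and $D$ upper bidiagonal of order $n$. Form $d=U^Tb_1$.

*Step 2.* Form $A_2V$ and find $S$ from $SD=A_2V$ by substitution.

*Step 3.* Form $f=\begin{bmatrix}0&I_n&-S^T\end{bmatrix}\begin{bmatrix}d\\b_2\end{bmatrix}$. Find the triangular factor $R$ of a hyperbolic QR factorization of $\begin{bmatrix}I_n\\S\end{bmatrix}$ with respect to $\operatorname{diag}(I_n,-I_q)$.

*Step 4.* Solve $R^Tw=f$, $Rz=w$ and $Dy=z$ by substitution. Return $x=Vy$.

The proof in [9] is the only one we know. It imports three results: a mixed error bound for bidiagonal systems, a symmetrization lemma from [3], and the mixed error analysis of the hyperbolic QR factorization from [2]. It then takes a matrix square root to restore the form of the coefficient matrix, and uses a pseudoinverse to make the right-hand side consistent with that matrix.

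Our proof uses none of these five ingredients. We collect the errors of Steps 3 and 4, other than those involving $D$ and $V$, in one vector $h$ added to the residual $r=b_1-A_1x$ in (3). This vector is small compared with $b$ or compared with $r$. In the first case we add it to $b_1$. In the second we multiply the top block of the data by an explicit matrix $T\approx I$ with $T^TTr=r+h$. The only other fact needed is $R^TR+S^TS\approx I$, which we prove by a telescoping sum.

Several ideas come from earlier work. As in [9], we absorb the errors involving $D$ and $V$ into $A$. The relation $R^TR+S^TS\approx I$ also appears in [9], where it is deduced from [2]. Our direct proof of it reads a hyperbolic rotation as a plane rotation with an input and an output exchanged, a device from [1, 2]. The matrix $T$ is a variant of the rank-one factor that Dennis and Schnabel [4] use to derive secant updates. It also resembles Stewart's rank-one backward perturbation for ordinary least squares [8]. Criteria for a small backward error that involve only the data and the approximate solution are given in [6] for least squares, and in [5], through a fixed point argument, for the ILS problem. We do not use them.

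Section 2 fixes the implementation and lists the standard bounds. Section 3 contains the theorem and its proof.

We assume the standard model
$$fl(\alpha\circ\beta)=(\alpha\circ\beta)(1+\delta),\qquad fl(\sqrt\alpha)=\sqrt\alpha\,(1+\delta),\qquad|\delta|\le\mathbf u,$$
for $\circ\in\{+,-,\times,/\}$, with no overflow or underflow. All norms are 2-norms, and $e_k$ is the $k$th coordinate vector. The symbol $O(\tau)$ stands for a scalar, vector or matrix of norm at most $C\tau$, where $C$ depends only on $p,q,n$. The unit roundoff $\mathbf u$ is assumed to be below a threshold that also depends only on $p,q,n$.

## 2 Implementation details

The matrices $U$ and $V$ are applied as products of their factors. The factor $R$ in Step 3 is computed by the following recurrence from [9], starting from $R=I_n$ and a working copy $Z=S$. (If $q=0$, then $R=I_n$ and Lemma 3 below is trivial.)

For $k=1,\dots,n$:

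- (a) Apply to $Z(:,k:n)$ a Householder transformation that takes $Z(:,k)$ to a multiple $\xi e_1$ of $e_1$.
- (b) Put $\rho=\sqrt{1-\xi^2}$, $R(k,k)=\rho$ and $Z(1,k)=0$.
- (c) Multiply $Z(1,k+1:n)$ by $1/\rho$. With the new values, put $R(k,k+1:n)=-\xi\,Z(1,k+1:n)$.

We say that the computation *runs to completion* if every radicand in (b) is positive and no division by zero occurs. The error analysis in [9] assumes this implicitly.

We quote three bounds from Higham [7].

**(F1)** The computed product of a matrix $M$ and a vector $v$ is $Mv+O(\mathbf u\|M\|\|v\|)$ [7, Sec. 3.5].

**(F2)** If a nonsingular triangular system $Mv=c$ is solved by substitution, the computed $v$ satisfies $(M+\Delta M)v=c$ with $|\Delta M|\le O(\mathbf u)|M|$ entrywise [7, Thm. 8.5].

**(F3)** A computed Householder transformation determines an exactly orthogonal matrix $Q$. Applying the transformation to any matrix or vector $M$ gives $QM+O(\mathbf u\|M\|)$. This includes the column from which the transformation was constructed, with its eliminated entries set to zero [7, Sec. 19.3]. By transposition and repetition, the same holds for the sequences of left and right transformations in Algorithm 1.

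## 3 Error analysis

We begin with two lemmas. The first involves no rounding errors.

**Lemma 2** *Let $B_1\in\mathbb R^{p\times n}$, $B_2\in\mathbb R^{q\times n}$, $x\in\mathbb R^n$ and $r=b_1-B_1x$. Suppose that*
$$B_1^T(r+h)=B_2^T(b_2-B_2x),\qquad \|h\|\le\epsilon\max\{\|b\|,\|r\|\},\qquad 0\le\epsilon\le\tfrac12.\tag{4}$$
*Then there are $T$ and $\tilde b_1$ with $\|T-I\|\le3\epsilon$ and $\|\tilde b_1-b_1\|\le3\epsilon\|b\|$ such that*
$$(TB_1)^T(\tilde b_1-TB_1x)=B_2^T(b_2-B_2x).\tag{5}$$

**Proof.** If $\|r\|\le\|b\|$, take $T=I$ and $\tilde b_1=b_1+h$. Otherwise $r\ne0$ and $\|h\|\le\epsilon\|r\|$, and we take
$$\mu=1+\frac{h^Tr}{\|r\|^2},\qquad T=\frac1{\sqrt\mu}\left(I+\frac{rh^T}{\|r\|^2}\right),\qquad\tilde b_1=Tb_1.$$
Since $|\mu-1|\le\epsilon\le\frac12$, we have $\|T-I\|\le|\mu^{-1/2}-1|+\mu^{-1/2}\epsilon\le3\epsilon$. Also $Tr=\sqrt\mu\,r$ and $T^Tr=(r+h)/\sqrt\mu$. So the left side of (5) is $B_1^TT^TTr=B_1^T(r+h)$. □

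From now on $D,S,R,f,z,y$ denote the computed quantities, and $\hat x$ is the computed solution. The matrices $U$ and $V$ are the exactly orthogonal ones given by (F3).

**Lemma 3** *If the recurrence (a)–(c) runs to completion, then*
$$R^TR+S^TS=I+O(\mathbf u).$$
*In particular, $\|R\|,\|S\|\le1+O(\mathbf u)$.*

**Proof.** Let $Z_k$ be the working array after pass $k$, so that $Z_0=S$ and $Z_n=0$. Put $m=\max_k\|Z_k\|$, and let $g_k^T$ be row $k$ of $R$.

In pass $k$, let $Y$ be the array after (a). It differs from $Z_k$ only in the first row. Call the first rows of $Y$ and $Z_k$ respectively $v^T$ and $t^T$. By (F3),
$$Z_{k-1}^TZ_{k-1}+O(\mathbf um^2)=Y^TY=Z_k^TZ_k+vv^T-tt^T.\tag{6}$$
The radicand in (b) is positive, so $\xi^2\le1+O(\mathbf u)$, and therefore $\rho^2+\xi^2=1+O(\mathbf u)$. For $i>k$, step (c) gives $v_i=\rho t_i(1+O(\mathbf u))$ and $R(k,i)=-\xi t_i(1+O(\mathbf u))$. Since $\|t\|\le m$,
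$$g_k=\rho e_k-\xi t+O(\mathbf um),\qquad v=\xi e_k+\rho t+O(\mathbf um).$$
Up to these errors, $(g_k,v)$ is a plane rotation of $(e_k,t)$. The cross terms cancel in the sum of outer products, which leaves
$$g_kg_k^T+vv^T=e_ke_k^T+tt^T+O(\mathbf u(1+m^2)).$$
Use this to eliminate $vv^T-tt^T$ from (6), and sum over $k=j+1,\dots,n$:
$$\sum_{k>j}g_kg_k^T+Z_j^TZ_j=\sum_{k>j}e_ke_k^T+O(\mathbf u(1+m^2)).$$
Choosing $j$ with $\|Z_j\|=m$ gives $m^2\le1+O(\mathbf u(1+m^2))$, so $m=O(1)$. Choosing $j=0$ now gives the lemma. □

**Theorem 4** *Let $A$ satisfy (2), and suppose that Algorithm 1 runs to completion.*

*(i) There are $\tilde A=A+O(\mathbf u\|A\|)$ and $\tilde b=b+O(\mathbf u\|b\|)$ such that*
$$\tilde A^T\Sigma\tilde A\,\hat x=\tilde A^T\Sigma\,\tilde b.$$

*(ii) There is a constant $C$, depending only on $p,q,n$, such that if*
$$\lambda_{\min}(A^T\Sigma A)>C\mathbf u\|A\|^2\qquad\text{or}\qquad\sigma_{\min}(R)^2>C\mathbf u,$$
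*then $\tilde A^T\Sigma\tilde A>0$, and $\hat x$ is the unique solution of the ILS problem with data $\tilde A,\tilde b$.*

**Proof.** Let $U_1$ consist of the last $n$ columns of $U$. Recall that $\|R\|,\|S\|=O(1)$ by Lemma 3.

*A nearby matrix.* By (F3), and by (F2) applied to each row of $S$,
$$A_1=U_1DV^T+O(\mathbf u\|A\|),\qquad A_2=SDV^T+O(\mathbf u\|A\|).$$
Here the first relation gives $\|D\|=O(\|A\|)$, which is used in the second. In Step 4 we have $(D+\Delta D)y=z$ with $|\Delta D|\le O(\mathbf u)|D|$, and $\hat x=V(y+\Delta y)$ with $\Delta y=O(\mathbf u\|y\|)$. Put $E=\Delta y\,y^T/\|y\|^2$, or $E=0$ if $y=0$. Then $W=(D+\Delta D)(I+E)^{-1}V^T$ is nonsingular, and
$$W\hat x=z,\qquad W=DV^T+O(\mathbf u\|A\|).$$
Hence
$$B_1:=U_1W=A_1+O(\mathbf u\|A\|),\qquad B_2:=SW=A_2+O(\mathbf u\|A\|).\tag{7}$$

*The residual.* We express $f$ in two ways. The first uses (F1) and (F3). The second uses (F2) and Lemma 3:
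$$f=U_1^Tb_1-S^Tb_2+O(\mathbf u\|b\|),$$
$$f=(R+O(\mathbf u))^T(R+O(\mathbf u))z=z-S^TSz+O(\mathbf u\|z\|).$$
Equating them gives
$$U_1^Tb_1-z+\eta=S^T(b_2-Sz),\qquad\eta=O(\mathbf u(\|b\|+\|z\|)).\tag{8}$$
Put $r=b_1-B_1\hat x=b_1-U_1z$ and $h=U_1\eta$. Multiplying (8) by $W^T$ yields
$$B_1^T(r+h)=B_2^T(b_2-B_2\hat x).$$
Since $\|z\|=\|b_1-r\|\le\|b\|+\|r\|$, condition (4) holds with $\epsilon=O(\mathbf u)$. Lemma 2 and (7) now prove (i), with
$$\tilde A=\begin{bmatrix}TB_1\\B_2\end{bmatrix},\qquad\tilde b=\begin{bmatrix}\tilde b_1\\b_2\end{bmatrix}.$$

*Definiteness.* By (i), $\tilde A^T\Sigma\tilde A=A^T\Sigma A+O(\mathbf u\|A\|^2)$. By Lemma 3 and $T=I+O(\mathbf u)$, we also have
$$\tilde A^T\Sigma\tilde A=W^T(U_1^TT^TTU_1-S^TS)W=W^T(R^TR+O(\mathbf u))W.$$
So either hypothesis in (ii) makes this symmetric matrix positive definite. □

Theorem 4 contains the full result of [9]. Part (i) is the perturbed normal equation obtained there, and it needs no assumption on conditioning. The passage to a minimizer in [9] tacitly requires that (2) survive the perturbation. Part (ii) makes this explicit. For each fixed $A$ satisfying (2), its first hypothesis holds for all sufficiently small $\mathbf u$, which is the setting of a first order analysis.

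**Remark 5** The standard model does not allow the hypothesis in (ii) simply to be deleted. This remark concerns the model, with real data and arbitrary relative errors of size at most $\mathbf u$. It is not needed for the theorem. For small $\theta>0$, take $p=q=n=3$, $b=e_1$ and
$$R=\frac13\begin{bmatrix}\theta&1&1\\0&1&1\\0&0&\theta\end{bmatrix},\qquad A_1=I,\qquad A_2=(I-R^TR)^{1/2}.$$
Then (2) holds, and exact Steps 1–3 with $U=V=D=I$ return this $R$ and $f=e_1$. In Step 4, let the products $R_{13}w_1$ and $R_{13}z_3$ have relative errors $-\mathbf u$ and $\mathbf u$, and let all other operations be exact. Then
$$\hat x=9\,(2\theta^{-2}-\mathbf u^2\theta^{-4},\ -\theta^{-1}-\mathbf u\theta^{-3},\ \mathbf u\theta^{-3})^T,$$
so $\hat x/\|\hat x\|\to-e_1$ as $\theta\to0$. Data within $O(\mathbf u)$ of $A,b$ satisfy $\tilde A^T\Sigma\tilde b=e_1+O(\mathbf u)$, so $\hat x^T\tilde A^T\Sigma\tilde b<0$ for small $\theta$. A minimizer would instead satisfy $\hat x^T\tilde A^T\Sigma\tilde b=\hat x^T\tilde A^T\Sigma\tilde A\hat x\ge0$.

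## 4 Conclusion

We derived Xu's backward stability theorem from a telescoping sum and the identity $T^TTr=r+h$. The normalization in Algorithm 1 keeps $R$ and $S$ bounded, so in a completed run the defect $h$ is small compared with the right-hand side or with the residual $r$. In either case an explicit small change of the data removes it.
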